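# Guessing the Source of a Packet: An Exact Equivalence Between Single-Output and Multiple-Output Mixes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Mix merges $K$ slotted packet flows under a strict delay constraint $T$, and an eavesdropper names $\ell$ suspected sources for each outgoing packet. For any stationary arrivals, we show that the smallest success probability to which she can be held is $\ell/K$ plus the minimum weighted overhead of a perfectly anonymous Mix with $K$ outputs. A dummy packet has weight $\ell/K$ and a dropped packet has weight $1-\ell/K$. For $\ell=1$ and $\ell=K-1$, explicit online strategies are optimal on every arrival sequence. For two independent Bernoulli flows, we obtain a closed form for every $T$, and the optimal tradeoff under an average queue length constraint. For $K\to\infty$ independent Bernoulli flows of a fixed common rate, we find sharp asymptotics. In particular, a single guess can be held to success probability $(1+o(1))/K$ if and only if $T/\ln K\to\infty$.

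## I. Introduction

Encryption leaves the timing of packets exposed. A Mix [2] delays and reorders packets so that an eavesdropper, Eve, cannot link those that leave to those that entered. How well it can do so depends on the latency that it is allowed.

Venkitasubramaniam and Anantharam [3] bounded the conditional entropy that a Mix can create under a strict delay, and the corresponding problem with limited memory was studied in [4]. A statistical signal processing treatment of mixing was proposed in [5].

Ghaderi and Srikant [1] studied two problems with two Bernoulli inputs. When the flows share an output link, they maximize an entropy by a dynamic program with $4^T$ states, and solve it explicitly for $T\le1$. Fano's inequality turns this entropy into a bound on Eve's error probability. When the flows use separate output links, they maximize throughput subject to hiding the routing perfectly. They leave Mixes with more inputs and outputs open.

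For separate outputs, Wang, Motani and Srinivasan [6] and Venkitasubramaniam and Tong [7] developed *dependent link padding*, which hides the routing with the least dummy traffic when nothing is dropped. An $O(\log K)$ bound on its sending rate for $K$ Poisson flows appears in [6]. The greedy matching that minimizes drops is due to Blum, Song and Venkataraman [8], and its loss rate for Poisson traffic is computed in [9]. Aktaş and Soljanin [10] analyze the delay of Mixes that release one packet from each of several queues.

We ask for the quantity that Fano's inequality only bounds: how often can a Mix make Eve wrong? In this measure, the two problems of [1] turn out to be equivalent. For two flows, *the largest error rate that the single-output Mix can force equals the largest per-flow throughput of the perfectly anonymous double-output Mix*. For independent Bernoulli flows of equal rate $\lambda$, the largest error probability is exactly
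$$\frac12-\frac{1-\lambda}{2(1+2\lambda T)}.$$
At $\lambda=1/2$ and $T=1$ this is $3/8$. The entropy computed in [1] is about $0.488$ bit per packet there, which corresponds through Fano's inequality to about $0.11$.

The two greedy schedules that we use are known from [1], [6]–[8]. Our contributions are the converse against every single-output Mix, the equivalence for all $K$ and $\ell$, and the resulting exact and asymptotic values. We do not claim to maximize the entropy of [1].

Section II reduces the single-output problem to a fluid problem. Section III proves the equivalence and gives the optimal strategies for $\ell=1$ and $\ell=K-1$. Sections IV and V treat two inputs and many inputs.

## II. Multiple Input-Single Output Mix

There are $K\ge2$ inputs. At the beginning of slot $t\ge1$, flow $i$ brings $a_i(t)\in\{0,1\}$ packets. Let $I$ be the whole arrival process and $I^{(t)}$ its first $t$ slots. We assume that $I$ is stationary with total rate $\Lambda>0$. It may be correlated across flows and over time.

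In slot $t$, the Mix releases $d_i(t)$ packets of flow $i$. Its decisions are functions of $I^{(t)}$ and of private randomness independent of $I$. Capital letters denote cumulative sums, which are zero for $t\le0$, and $Q_i=A_i-D_i$ is the queue length. Always $D_i\le A_i$. We impose one of two latency constraints:

- **Strict delay $T$:** $D_i(t)\ge A_i(t-T)$ for all $i,t$. This is necessary for every packet to leave within $T$ slots, and it is sufficient when each flow is served in order.
- **Average queue length $\bar L$:** $\limsup_N\frac1N\sum_{t\le N}\sum_i\mathbb EQ_i(t)\le\bar L$.

Either constraint gives $\mathbb EQ_i(N)=o(N)$, because a queue grows by at most one packet per slot. We place no limit on output capacity for now. Lemma 2 shows that the capacities of [1] cost nothing under a strict delay.

The single-output Mix sends the released packets on one link, in an order of its choice, without dummies or drops. Eve knows its strategy. She assigns a list of $\ell$ sources to every outgoing packet, where $1\le\ell\le K-1$. She scores a *hit* if the list contains the true source, and a *miss* otherwise. Put $\alpha=\ell/K$. We consider two extreme eavesdroppers.

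- A *weak* Eve sees only $I^{(t)}$ and uses one list for all packets of slot $t$.
- A *strong* Eve sees all of $I$, all output timings, and the true sources of the packets in every slot other than $t$.

The eavesdropper of [1], whether or not she must decide online, lies between the two.

**Definition 1.** The *exposure* of a strategy is the supremum, over strong eavesdroppers, of
$$\limsup_{N\to\infty}\frac{\mathbb E[\text{hits in slots }1,\dots,N]}{\Lambda N}.$$
Let $P_\ell$ be the infimum of the exposure under the given latency constraint.

### A. Fluid schedules and rounding

For $x\in\mathbb R^K$, let $h_\ell(x)$ be the sum of its $\ell$ largest coordinates. We use the standard inequality
$$h_\ell(x)\le\ell y+\sum_i(x_i-y)^+\qquad(y\in\mathbb R),\tag{1}$$
which is an equality when $y$ is the $\ell$-th largest coordinate.

A *fluid schedule* is a sequence $x(t)\in\mathbb R_+^K$, with $x(t)$ a function of $I^{(t)}$, such that $X_i\le A_i$ and the latency constraint holds with $X_i$ in place of $D_i$.

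Since $h_\ell$ is convex, a random rounding of $x$ would normally increase it. We avoid this by rounding the threshold $y$ and the differences from it, instead of $x$ itself. The use of one common random shift is a standard device; see [11].

**Lemma 1.** *For every fluid schedule $x$, there is a causal, integer-valued, randomized schedule $d$ that meets the same latency constraint and satisfies*
$$\mathbb E[h_\ell(d(t))\mid I]\le h_\ell(x(t))\quad\text{for all }t.$$

*Proof.* Let $y(t)$ be the $\ell$-th largest coordinate of $x(t)$, and put $V_i=Y-X_i$. Draw a single $U$ uniformly from $[0,1)$ and set
$$\hat Y=\lfloor Y+U\rfloor,\qquad\hat V_i=\lfloor V_i+U\rfloor,\qquad\hat X_i=\hat Y-\hat V_i,\qquad D_i(t)=\max_{0\le s\le t}\hat X_i(s).$$
Then $D_i$ is causal and nondecreasing. Also $\hat X_i(t)$ equals $\lfloor X_i(t)\rfloor$ or $\lceil X_i(t)\rceil$, and its mean given $I$ is $X_i(t)$.

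As $A_i$ is integer-valued and nondecreasing, $D_i\le A_i$. Moreover $D_i\ge\lfloor X_i\rfloor$ and $\mathbb E[D_i\mid I]\ge X_i$, so either latency constraint is preserved.

Let $\Delta$ denote the increment in slot $t$. We have $\Delta\hat Y\ge0$ and $d_i(t)\le(\Delta\hat Y-\Delta\hat V_i)^+$. Hence
$$(d_i(t)-\Delta\hat Y)^+\le(-\Delta\hat V_i)^+.$$
The rounding is monotone and unbiased. Thus $\Delta\hat V_i$ has mean $\Delta V_i$ given $I$, and never has the opposite sign. Consequently,
$$\mathbb E[(-\Delta\hat V_i)^+\mid I]=(-\Delta V_i)^+=(x_i(t)-y(t))^+.$$
Apply (1) to $d(t)$ with threshold $\Delta\hat Y$, whose conditional mean is $y(t)$. The conditional mean of the right side is $\ell y(t)+\sum_i(x_i(t)-y(t))^+=h_\ell(x(t))$. ∎

### B. The minimum exposure

**Proposition 1.** *Under either latency constraint,*
$$P_\ell=\inf_{x\text{ fluid}}\ \limsup_{N\to\infty}\frac1{\Lambda N}\sum_{t\le N}\mathbb Eh_\ell(x(t)).\tag{2}$$
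*The value is the same if only weak eavesdroppers are allowed.*

*Proof.* Given a strategy, let $x(t)=\mathbb E[d(t)\mid I]$. This averages only over the private randomness, so $x(t)$ is a function of $I^{(t)}$ and $x$ is a fluid schedule. The weak Eve who lists the $\ell$ largest coordinates of $x(t)$ scores $\mathbb Eh_\ell(x(t))$ expected hits in slot $t$.

Conversely, round a fluid schedule by Lemma 1, and send the packets of each slot in a fresh uniformly random order. Even if a strong Eve is also told $d(t)$, each position in slot $t$ has source $i$ with probability $d_i(t)/\sum_jd_j(t)$. Her expected number of hits in that slot is therefore at most $\mathbb Eh_\ell(d(t))\le\mathbb Eh_\ell(x(t))$. ∎

**Remark 1.** Suppose lists $S(t)$ are chosen from all of $I$, including future arrivals, and from independent randomness. They score $\mathbb E\sum_{i\in S(t)}x_i(t)\le\mathbb Eh_\ell(x(t))$ in slot $t$. Thus the weak Eve does at least as well as each of the attacks constructed below.

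## III. Multiple Input-Multiple Output Mix

Now there are $K$ outputs. Flow $i$ is routed to output $\tau(i)$, where $\tau$ is a uniformly random permutation. It is known to the Mix and independent of the arrivals and the private randomness. The Mix may drop released packets and may send dummies.

Let $G_j(t)$ count all transmissions on output $j$ in slot $t$. The Mix is *perfectly anonymous* if $\tau$ is independent of $(I,G)$. For $K=2$, this is the requirement of [1].

**Definition 2.** The *$\alpha$-overhead* of such a Mix is
$$\limsup_{N\to\infty}\frac{\mathbb E[\alpha\cdot(\text{dummies by slot }N)+(1-\alpha)\cdot(\text{drops by slot }N)]}{\Lambda N}.$$
Let $W_\alpha$ be its infimum over perfectly anonymous strategies that meet the latency constraint.

### A. Equivalence of the two Mixes

**Proposition 2.** *For stationary arrivals, every $1\le\ell\le K-1$, and either latency constraint,*
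$$P_\ell=\frac\ell K+W_{\ell/K}.$$

*Proof.* Let $e_i(t)$ be the number of flow-$i$ packets dropped in slot $t$, and define
$$C(t)=\alpha\sum_jG_j(t)+\sum_ie_i(t).$$
This equals $\alpha\sum_id_i(t)+\alpha\cdot\text{dummies}+(1-\alpha)\cdot\text{drops}$, all counted in slot $t$. So $\limsup_N\frac1{\Lambda N}\sum_{t\le N}\mathbb EC(t)$ is $\alpha$ plus the overhead.

Given a fluid schedule, round it by Lemma 1, and let $y(t)$ be the $\ell$-th largest coordinate of $d(t)$. Make exactly $y(t)$ transmissions on every output. For flow $i$, add dummies if $d_i(t)<y(t)$, and drop the excess if $d_i(t)>y(t)$. The timings do not depend on $\tau$, and $C(t)=h_\ell(d(t))$ by (1). Hence $\alpha+W_\alpha\le P_\ell$.

Conversely, take a perfectly anonymous strategy, and put
$$x(t)=\mathbb E[d(t)\mid I],\qquad y(t)=\frac1K\sum_j\mathbb E[G_j(t)\mid I].$$
Again $x$ is a fluid schedule. Perfect anonymity gives $\mathbb E[G_{\tau(i)}(t)\mid I]=y(t)$ for every $i$. Since $d_i(t)\le G_{\tau(i)}(t)+e_i(t)$, we obtain $(x_i(t)-y(t))^+\le\mathbb E[e_i(t)\mid I]$. By (1), $h_\ell(x(t))\le\mathbb E[C(t)\mid I]$, and (2) gives $P_\ell\le\alpha+W_\alpha$. ∎

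Under a strict delay, a simple class of strategies suffices. A *clocked strategy* causally marks some slots as *ticks*. At a tick, the oldest packet of every nonempty queue is served. A packet that reaches its deadline unserved *expires* in that slot.

With $K$ outputs, every link transmits once per tick, and expired packets are dropped. With one output, the served or expired packets of a slot are sent in uniformly random order. Nothing expires at a tick, so each flow releases at most one packet per slot.

**Lemma 2.** *Under a strict delay, $P_\ell$ and $W_{\ell/K}$ are unchanged if only clocked strategies are allowed. Hence they are unchanged if the single output has capacity $K$ and each of the $K$ outputs has capacity $1$.*

The proof is in the Appendix.

### B. The optimal strategies for $\ell=1$ and $\ell=K-1$

The *lazy clock* ticks exactly when some packet has reached its deadline. This is the schedule of dependent link padding [6], [7]. The *eager clock* ticks exactly when all queues are nonempty. For $K=2$, this is the double-output strategy of [1]. Let $n^+(N)$ and $n^-(N)$ be their respective numbers of ticks by slot $N$.

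**Proposition 3.** *Fix a strict delay $T$, any arrival sequence, and any $N$. Count hits and misses in slots $1,\dots,N$.*

*(a) For $\ell=1$, some guesses depending only on the arrivals score at least $n^+(N)$ hits against every schedule that meets the deadlines. The lazy clock concedes exactly $n^+(N)$ expected hits to a strong Eve.*

*(b) For $\ell=K-1$, some lists depending only on the arrivals incur at most $n^-(N)$ misses against every such schedule. The eager clock forces at least $n^-(N)$ expected misses on a strong Eve.*

*Thus these clocks attain $P_1$ and $P_{K-1}$, and knowledge of future arrivals would not help the Mix.*

*Proof.* (a) Let the lazy ticks be $t_1<\dots<t_n\le N$, and put $t_0=0$. The tick $t_n$ serves a packet of some flow $i$ that arrived in slot $t_n-T$. Let $j$ be the least index such that each of $t_j,\dots,t_n$ serves flow $i$.

Queue $i$ was empty at $t_{j-1}$, so these $n-j+1$ packets arrived in $(t_{j-1},t_n-T]$. Every schedule must send them in $(t_{j-1},t_n]$. Guess $i$ throughout this interval, and repeat the argument from $t_{j-1}$. This gives at least $n$ hits.

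The lazy clock sends packets only at ticks, in randomly ordered batches with distinct sources. Each batch yields exactly one expected hit.

(b) In every slot $t$, some eager queue ends empty without an expiry in that slot. If there is no tick, this holds by definition. If there is a tick, a queue that was empty at the end of slot $t-1$ holds one packet and is emptied. The claim follows by induction.

Let $i$ be such a flow for slot $t$. Let $t'<t$ be the last slot with an expiry in flow $i$, or $0$ if there is none. The flow-$i$ packets that any schedule can send in $(t',t]$ arrived in $(t'-T,t]$. Under the eager clock, none of these left by $t'$, and all were served by ticks in $(t',t]$.

Omitting $i$ from the list throughout $(t',t]$ therefore costs at most as many misses as there are eager ticks in that interval. Start from $t=N$ and repeat from $t'$.

Finally, each eager tick sends all $K$ sources in random order, which forces one expected miss. ∎

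## IV. Double Input Mix

Let $K=2$ and $\ell=1$, with independent i.i.d. Bernoulli red and blue flows of rates $0<\lambda_B\le\lambda_R<1$, as in [1].

### A. Strict delay constraint

**Proposition 4.** *Let $\kappa=(1-\lambda_R)/(1-\lambda_B)$ and $S=\sum_{j=0}^{2T}\kappa^j$. For every $T\ge0$,*
$$1-P_1=\frac{\mu}{\lambda_R+\lambda_B},\qquad\mu=\frac{\lambda_R\lambda_BS}{1-\lambda_B+\lambda_BS},$$
*where $\mu$ is the per-flow throughput of the optimal double-output strategy of [1]. If both rates equal $\lambda$, then*
$$P_1=\frac12+\frac{1-\lambda}{2(1+2\lambda T)}.\tag{3}$$

*Proof.* By Proposition 3(b), we need the tick rate $\mu$ of the eager clock. This clock matches red and blue packets that arrive at most $T$ slots apart. Its matching is maximum: given any such matching, sending each pair together on the later arrival forces one miss per pair on the lists of Proposition 3(b).

We count a maximum matching in a second way. Regard a blue arrival in slot $s$ as a tick in slot $s+T$, and give the red packets deadline $2T$. Serving the oldest red packet at each tick is optimal ([8]; see also the proof of Lemma 2).

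The age of the oldest red packet, after the arrivals of a slot, is then a Markov chain on $\{\text{empty},0,\dots,2T\}$. Let $\pi$ be its stationary law. At age $k$, the packet leaves with probability $c_k$, where $c_k=\lambda_B$ for $k<2T$ and $c_{2T}=1$. For $1\le j\le2T$, equate the two probability flows across the cut just below $j$:
$$F_j:=(1-\lambda_B)\pi_{j-1}=\sum_{k\ge j}\pi_kc_k(1-\lambda_R)^{k-j+1}.$$
With $F_{2T+1}=0$, this gives $F_j=(1-\lambda_R)(\pi_jc_j+F_{j+1})=(1-\lambda_R)\pi_j$. Thus $\pi_{j-1}=\kappa\pi_j$.

Red packets are matched at rate $\mu=\lambda_BS\pi_{2T}$ and expire at rate $(1-\lambda_B)\pi_{2T}$. These rates sum to $\lambda_R$, which determines $\mu$. ∎

**Remark 2.** The $T=1$ strategy of [1, Proposition 1] does not maximize Eve's errors. Consider the input $\emptyset,R,RB,B,\emptyset$, and let Eve guess red in the third slot and blue afterwards. She makes $2(1-d^*)$ expected errors, where $d^*>0$ is the probability with which that strategy sends $RR$. The eager clock forces two.

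**Remark 3.** The rate $1/T$ in (3) requires the Mix to look at the sources. Suppose the rates are equal, and departure slots are assigned using only private randomness and the numbers of arrivals, with simultaneous arrivals taken in random order. Given these numbers,
$$x_R(t)-x_B(t)=\sum_sw_{s,t}\epsilon_s.$$
Here $s\in[t-T,t]$ ranges over slots with one arrival, the $\epsilon_s$ are independent fair signs, and $w_{s,t}$ is the probability that the arrival of slot $s$ leaves in slot $t$.

Khintchine's inequality $\mathbb E|\sum w_s\epsilon_s|\ge(\sum w_s^2/2)^{1/2}$ [12] bounds the mean absolute value below by $\sum_sw_{s,t}/\sqrt{2(T+1)}$. Single arrivals occur at rate $2\lambda(1-\lambda)$, and $\sum_tw_{s,t}=1$. Hence the exposure is at least $\frac12+(1-\lambda)/\sqrt{8(T+1)}$.

### B. Average queue length constraint

Put $p=\lambda_R(1-\lambda_B)$, $q=\lambda_B(1-\lambda_R)$ and $\rho=q/p\le1$.

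The *$(m,m')$ threshold strategy* sends a red and a blue packet, in random order, whenever both are present. It stores at most $m$ red or $m'$ blue packets, and sends the oldest packet alone upon overflow. We allow $m'=\infty$ when $\rho<1$. These strategies respect the capacities of [1].

The difference $Q_R-Q_B$ is a birth-death chain with stationary law $\pi_j\propto\rho^{-j}$ on $[-m',m]$. The average queue length is $L=\sum_j|j|\pi_j$. With $n=m+m'+1$, packets leave alone at rate
$$\nu=p\pi_m+q\pi_{-m'}=\begin{cases}(p-q)\dfrac{1+\rho^n}{1-\rho^n},&\rho<1,\\[2mm]2p/n,&\rho=1.\end{cases}$$

**Proposition 5.** *Let $\mathcal C$ be the convex hull of the pairs $(L,\nu)$ of the threshold strategies. Under the average queue length constraint $\bar L$,*
$$P_1=\frac12+\frac{\inf\{\nu:(L,\nu)\in\mathcal C,\ L\le\bar L\}}{2(\lambda_R+\lambda_B)}.$$

*Proof.* We have $h_1(d)=\frac12(d_R+d_B)+\frac12|d_R-d_B|$. Choosing a threshold strategy at random at the start therefore gives the upper bound.

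For the converse, by (2) and Lemma 1, it suffices to bound the time average of $\mathbb E|d_R-d_B|$ for causal integer schedules. Put $z_t=Q_R(t)-Q_B(t)$ and $\tilde z_t=z_{t-1}+a_R(t)-a_B(t)$. Then
$$|d_R(t)-d_B(t)|=\sum_j\big|\mathbf 1\{\tilde z_t>j\}-\mathbf 1\{z_t>j\}\big|,$$
$$\Pr(\tilde z_t>j)-\Pr(z_{t-1}>j)=p\Pr(z_{t-1}=j)-q\Pr(z_{t-1}=j+1).$$
The time-averaged laws of $z_t$ are tight. Let $\pi$ be a subsequential limit, so that $\sum_j|j|\pi_j\le\bar L$. Averaging over $t$ and using Fatou's lemma, the upper limit of the average of $\mathbb E|d_R-d_B|$ is at least
$$\Phi(\pi):=\sum_j|p\pi_j-q\pi_{j+1}|=\sum_jp\rho^{-j}|\phi_j-\phi_{j+1}|,\qquad\phi_j:=\rho^j\pi_j.$$

Write $\phi=\int_0^\infty\mathbf 1\{\phi>s\}\,ds$, and split each level set into maximal intervals. This represents $\pi$ as a mixture of laws proportional to $\rho^{-j}$ on intervals. It represents $\Phi(\pi)$ as the same mixture of their values of $\Phi$.

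For an interval of length $n$, that value is the $\nu$ above. An interval that misses $0$ can be translated until it reaches $0$, which preserves $\nu$ and reduces the mean of $|j|$. Thus some point of $\mathcal C$ has $L\le\bar L$ and $\nu=\Phi(\pi)$. ∎

For $\rho<1$, the strategies with $m'=\infty$ are the threshold policies of [1, Proposition 3]. So the queue length minimized there is also the least at which a single-output Mix holds Eve to $\lambda_R/(\lambda_R+\lambda_B)$, the score of always guessing red.

## V. Mix with Many Inputs

Let the $K$ flows be independent i.i.d. Bernoulli processes of a fixed rate $\lambda\in(0,1)$, under a strict delay $T$. Put $\sigma^2=\lambda(1-\lambda)$ and $\beta=\min\{\alpha,1-\alpha\}$, and define
$$f(z)=\frac z{e^z-1}\quad(f(0)=1),\qquad g(\alpha)=\min_{z\in\mathbb R}\{\alpha z+f(z)\},\qquad\Gamma(\theta)=\ln(1-\lambda+\lambda e^\theta).$$

The function $g$ is positive and concave on $(0,1)$. Since $f(-z)=z+f(z)$, we have $g(\alpha)=g(1-\alpha)$, and for $\alpha\le1/2$ the minimum is attained at some $z\ge0$.

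For $\alpha\le1/2$, let $z_0=\ln(1/\alpha)$. As $f$ is decreasing and $\alpha z_0\le f(z_0)\le2\alpha z_0$, we get $\alpha z_0\le g(\alpha)\le3\alpha z_0$. For every $\alpha$, a minimizer therefore satisfies $|z|\le3\ln(1/\beta)$. Taking $z=z_0+\ln z_0$ also shows that
$$g(\alpha)\sim\beta\ln(1/\beta)\qquad(\beta\to0).\tag{4}$$

**Proposition 6.** *Let $K\to\infty$, with $1\le\ell\le K-1$ and $T$ depending on $K$.*

*(a) If $T/\ln(1/\beta)\to\infty$, then*
$$P_\ell-\alpha=W_\alpha\sim\frac{1-\lambda}{2\lambda T}\,g(\alpha).$$

*(b) If $\alpha\to0$ and $\ln(1/\alpha)/T\to c\in(0,\infty)$, then*
$$\frac{P_\ell}\alpha\to\frac c{\lambda\theta_c},\qquad\theta_c=\ln\Big(1+\frac{e^c-1}\lambda\Big).$$

The limit in (b) exceeds $1$, since $c=\Gamma(\theta_c)>\lambda\theta_c$. As $P_1$ is nonincreasing in $T$, it follows that $KP_1\to1$ if and only if $T/\ln K\to\infty$. In that case
$$KP_1-1\sim\frac{(1-\lambda)\ln K}{2\lambda T}.$$

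When $\alpha$ stays away from $0$ and $1$, Eve will decide separately for each flow when to list it. A *rule* consists of a mesh $\delta\in\{1,\frac12,\frac14,\dots\}$, an integer $J$, and an almost everywhere continuous map $F:\mathbb R^J\to\{0,1\}^J$. Let $\xi_1,\dots,\xi_J$ be independent $N(0,\delta)$ variables and $s=F(\xi)$. The *density* and the *value* of the rule are
$$\frac1J\,\mathbb E\sum_js_j\qquad\text{and}\qquad\frac1{J\delta}\,\mathbb E\Big[\sum_js_j\xi_j-\mathrm{runs}(s)\Big],$$
where $\mathrm{runs}(s)$ is the number of maximal runs of ones. For a mixture of rules, both quantities are averaged.

**Lemma 3.** *For $\alpha_0\in(0,1)$ and $\varepsilon>0$, some finite mixture of rules with a common mesh has density $\alpha_0$ and value at least $g(\alpha_0)/2-\varepsilon$.*

The proof is in the Appendix.

*Proof of Proposition 6.*

**Upper bounds.** Fix $\theta\ne0$, and put $r=\Gamma(\theta)/\theta>0$ and $z=T\Gamma(\theta)=\theta rT$. Pass each flow through the fluid queue
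$$Z(t)=\min\{rT,\,(Z(t-1)+a(t)-r)^+\},\qquad Z(0)=0.$$
Write $Z(t-1)+a(t)-r=Z(t)+u(t)-w(t)$. Here the overflow $u(t)\ge0$ is positive only if $Z(t)=rT$, and the unused service $w(t)\ge0$ is positive only if $Z(t)=0$.

Release $x(t)=r+u(t)-w(t)\ge0$. The backlog is at most $rT$, and at least $r$ is released per slot until the queue empties, so the deadline is met. By (1), $h_\ell(x(t))\le\ell r+\sum_iu_i(t)$.

Since $\mathbb Ee^{\theta(a(t)-r)}=1$, convexity gives
$$\mathbb Ee^{\theta Z(t-1)}=\mathbb Ee^{\theta(Z(t)+u(t)-w(t))}\ge\mathbb Ee^{\theta Z(t)}+\theta\big(e^z\,\mathbb Eu(t)-\mathbb Ew(t)\big).$$
Let $\bar u$ and $\bar w$ be the averages of $\mathbb Eu$ and $\mathbb Ew$ over $N$ slots. As $Z$ is bounded,
$$\theta(e^z\bar u-\bar w)\le O(1/N),\qquad\bar w-\bar u=r-\lambda+O(1/N).$$
Since $\theta(e^z-1)>0$, it follows that $\limsup\bar u\le(r-\lambda)/(e^z-1)$. By (2), for all $K$, $\ell$ and $T\ge1$,
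$$P_\ell\le\alpha+\Big(\frac r\lambda-1\Big)\Big(\alpha+\frac1{e^z-1}\Big).\tag{5}$$

For (a), choose $z\ne0$ with $|z|\le3\ln(1/\beta)$ and $\alpha z+f(z)\sim g(\alpha)$. Then $z/T\to0$, so $\theta\sim z/(\lambda T)$ and $r/\lambda-1\sim(1-\lambda)z/(2\lambda T)$. Substituting in (5) gives the upper bound.

For (b), fix $\theta>\theta_c$. Then $1/(e^z-1)=o(\alpha)$, so $\limsup P_\ell/\alpha\le\Gamma(\theta)/(\lambda\theta)$. Let $\theta\downarrow\theta_c$.

**Lower bound in (b).** Put $a=\Gamma'(\theta_c)$, $\eta=\theta_ca-c>0$, and $M=\lfloor(1-\varepsilon)\ln(1/\alpha)/\eta\rfloor$. By Cramér's theorem [13], a flow brings at least $aM$ packets in $M$ slots with probability $e^{-(\eta+o(1))M}=\alpha^{1-\varepsilon+o(1)}$.

The number of such flows is binomial with mean $\ell\alpha^{-\varepsilon+o(1)}$. By Chebyshev's inequality, it is at least $\ell$ with probability tending to $1$.

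Divide time into blocks of $M+T$ slots. Throughout each block, list the $\ell$ flows with the most arrivals in its first $M$ slots. All those arrivals must leave within the block, so
$$\frac{P_\ell}\alpha\ge(1-o(1))\frac{aM}{\lambda(M+T)}.$$
As $K\to\infty$ and then $\varepsilon\to0$, this tends to $ac/(\lambda(c+\eta))=c/(\lambda\theta_c)$.

**Lower bound in (a).** By passing to subsequences, we may assume $\alpha\to\alpha_0\in[0,1]$.

*Case 1: $\alpha_0\in\{0,1\}$.* Put
$$k=\beta K,\qquad b=(1-\varepsilon)\sqrt{2\ln(1/\beta)},\qquad M=\lceil(2\lambda T/\sigma b)^2\rceil.$$
Then $b\to\infty$, $b=o(\sqrt M)$ and $T=o(M)$. Let $\zeta_i$ be the number of flow-$i$ arrivals in $M$ slots, centered and divided by $\sigma\sqrt M$. In this range the moderate deviation theorem [13, Theorem 3.7.1] gives
$$\Pr(\pm\zeta_i\ge b)=e^{-(1+o(1))b^2/2}=\beta^{(1-\varepsilon)^2+o(1)}.$$
As above, for either sign, at least $k$ flows have $\pm\zeta_i\ge b$ with probability tending to $1$. Always $h_k(\pm\zeta)\ge-\beta|\sum_i\zeta_i|$, and $\beta\,\mathbb E|\sum_i\zeta_i|\le k$. Thus $\mathbb Eh_k(\pm\zeta)\ge(1-o(1))kb$.

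It follows that, in expectation, the $k$ busiest flows bring at least $k\lambda(M+(2-o(1))T)$ packets, and the $k$ quietest bring at most $k\lambda(M-(2-o(1))T)$.

If $\alpha_0=0$, list the $k$ busiest flows on blocks of $M+T$ slots, as in (b). This gives at least $k\lambda(1+(1-o(1))T/M)$ hits per slot.

If $\alpha_0=1$, use blocks of $M-T$ slots. The packets that leave in a block arrived in a window of $M$ slots. Omit the $k$ quietest flows of that window. This gives at most $k\lambda(1-(1-o(1))T/M)$ misses per slot.

In both cases,
$$P_\ell-\alpha\ge(1-o(1))\frac{\beta T}M=\big((1-\varepsilon)^2-o(1)\big)\frac{1-\lambda}{2\lambda T}\,\beta\ln\frac1\beta.$$
Now use (4) and let $\varepsilon\to0$.

*Case 2: $0<\alpha_0<1$.* Fix the mixture of Lemma 3, with mesh $\delta$ and value $v$. Divide time into cells of $M=\lfloor\delta\lambda^2T^2/\sigma^2\rfloor$ slots. Since $T\to\infty$, eventually $M\ge T$. Let $N_{ij}$ count the arrivals of flow $i$ in cell $j$, and put $\xi_{ij}=(N_{ij}-\lambda M)/(\lambda T)$.

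Independently for each flow, draw a rule from the mixture and a uniform offset modulo its length $J$. Apply the rule to consecutive groups of $J$ cells, starting at that offset. This produces bits $s_{ij}$, independent across flows. We ignore the finitely many initial cells.

The $\xi_{ij}$ converge in law to $N(0,\delta)$ and have second moments at most $\delta$. Therefore, uniformly in $j$,
$$\mathbb Es_{ij}=\alpha_0+o(1),\qquad\mathbb E\big[s_{ij}\xi_{ij}-s_{ij}(1-s_{i,j+1})\big]\ge\delta v-o(1).\tag{6}$$

In each cell, change as few bits as possible to obtain bits $s'_{ij}$ with $\sum_is'_{ij}=\ell$. By independence across flows, the expected number of changes per cell is $o(K)$. By Cauchy–Schwarz, they alter $\mathbb E\sum_is_{ij}\xi_{ij}$ by at most $\sqrt{o(K)\cdot K\delta}=o(K)$. They also alter $\mathbb E\sum_is_{ij}(1-s_{i,j+1})$ by $o(K)$.

During cell $j$, Eve lists the flows with $s'_{ij}=1$. Let $R_{ij}$ count the arrivals of flow $i$ in the last $T$ slots of cell $j$, so that $\mathbb E|R_{ij}-\lambda T|\le\sqrt T$. Only these packets can leave after cell $j$, and they must leave by the end of cell $j+1$. The arrivals of cell $j$ thus produce at least
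$$\sum_i\big[s'_{ij}N_{ij}-s'_{ij}(1-s'_{i,j+1})R_{ij}\big]$$
hits. By (6), the mean of this sum is at least $\ell\lambda M+K\lambda T(\delta v-o(1))$. Dividing by $K\lambda M$ gives
$$P_\ell\ge\alpha+\frac{1-\lambda}{\lambda T}(v-o(1)).$$
Since $v\ge g(\alpha_0)/2-\varepsilon$ and $g$ is continuous, letting $\varepsilon\to0$ completes the proof. ∎

**Remark 4.** The factor $\ln K$ comes from the strictness of the deadline. Suppose that only a mean delay $\bar D>0$ is required, that is, $\bar L=K\lambda\bar D$. Use unbounded fluid queues of rate $r=\lambda+(1-\lambda)/(2\bar D)$. Kingman's bound [14] gives $\mathbb EZ\le\sigma^2/(2(r-\lambda))=\lambda\bar D$. As $x_i(t)\le r$, (2) yields $KP_1\le1+(1-\lambda)/(2\lambda\bar D)$ for every $K$, when output capacity is unrestricted.

## VI. Conclusions

When anonymity is measured by Eve's success in guessing sources, hiding packets on one link and hiding flows on $K$ links are the same optimization problem. The value is the same whether Eve sees only past arrivals or everything outside the current slot.

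The equivalence gives optimal strategies for every deadline and every number of inputs when $\ell=1$ or $\ell=K-1$. It also gives exact tradeoffs for two Bernoulli flows and sharp asymptotics for many. For $1<\ell<K-1$ and fixed $K$, formula (2) is exact, but we do not have an explicit optimal clock. Networks of Mixes also remain to be treated.

## Appendix

*Proof of Lemma 2.* First, for given ticks and any horizon, serving the oldest waiting packet maximizes the number of packets of a flow that are served. Indeed, take any other assignment and the first tick at which it differs. Give that tick the oldest waiting packet. If that packet had a later tick, give the later tick to the displaced packet, if any, whose deadline is later. The number served does not decrease, and we may repeat.

By the proof of Proposition 2, $W_\alpha$ is approached by strategies that make the same number $y(t)$ of transmissions on all outputs. Simulate such a strategy, and regard slot $t$ as holding $y(t)$ ticks. Going through the slots in order, move all but one of the ticks in each nonempty slot to the next slot. This is causal, and it does not increase the number of ticks by any time.

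The packets of one flow assigned to slot $t$ arrived in distinct slots, so at most one has deadline $t$. Keep the oldest in slot $t$ and move the others with the ticks. All deadlines are still met. In particular, every packet originally transmitted by slot $N$ now has a tick by slot $N+T$.

Run the clocked strategy with the new ticks. By the first paragraph, it transmits by slot $N+T$ at least as many real packets as the original did by slot $N$. By slot $N$, it therefore transmits at most $KT$ fewer. The original holds at most $KT$ packets, so the number of drops by slot $N$ increases by at most $2KT$.

Hence $\sum_{t\le N}C(t)$ increases by at most $2KT$, and the overhead does not increase. For the single-output version, (1) with $y$ equal to the indicator of a tick gives $h_\ell(d(t))\le C(t)$. Its exposure is thus at most $\alpha$ plus the overhead, and Proposition 2 finishes the proof. ∎

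*Proof of Lemma 3.* We first show that, for every real $\gamma$,
$$\sup_{\text{rules}}\{\text{value}-\gamma\cdot\text{density}\}\ge f(2\gamma)/2.\tag{7}$$
Densities lie in $[0,1]$, so the case $\gamma=0$ follows by taking a limit. Assume $\gamma\ne0$.

Let $B$ be a standard Brownian motion. Let $Z_t=B_t-\gamma t+U^-_t-U^+_t$ be the two-sided reflection in $[0,1]$ started at $0$ [15]. The continuous nondecreasing processes $U^-$ and $U^+$ increase only when $Z=0$ and $Z=1$, respectively. Taking expectations of $Z_H$, and of Itô's formula for $e^{2\gamma Z_H}$, gives
$$\mathbb EU^-_H-\mathbb EU^+_H=\gamma H+O(1),\qquad\mathbb EU^-_H-e^{2\gamma}\,\mathbb EU^+_H=O(1).$$
Hence $\mathbb EU^+_H/H\to\gamma/(e^{2\gamma}-1)=f(2\gamma)/2$ as $H\to\infty$.

Fix an integer $H$. Cut $[0,H]$ at the successive times at which $Z$ returns to $0$ after visiting $1$. There are finitely many pieces. In each piece that visits $1$, take the interval from the last zero before the first visit to $1$ until the last visit to $1$.

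On such an interval $U^-$ is constant, so the increment of $B_t-\gamma t$ is $1$ plus the increment of $U^+$. Outside these intervals $U^+$ is constant.

Let $\xi_j$ be the increments of $B$ on the grid of mesh $\delta$, with $J=H/\delta$. Let $F$ choose $s$ to maximize
$$\sum_js_j(\xi_j-\gamma\delta)-\mathrm{runs}(s).$$
Off finitely many hyperplanes, the maximizer is unique and locally constant, so $F$ is a rule. The maximum is nonnegative and does not decrease when $\delta$ is halved. By approximating the endpoints of the intervals above, its limit is at least $U^+_H$. Monotone convergence, followed by $H\to\infty$, proves (7).

Let $v(a)$ be the supremum of the values of finite mixtures with density $a$. It is concave on $[0,1]$, and the two constant rules show that $v>-\infty$. If $v(\alpha_0)=\infty$, the required value is available. Otherwise $v$ has a supporting line at $\alpha_0$, of some slope $\gamma$, and (7) gives
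$$v(\alpha_0)\ge\gamma\alpha_0+f(2\gamma)/2\ge g(\alpha_0)/2.$$

Finally, a rule of mesh $\delta$ becomes a rule of mesh $\delta/2$ by adding adjacent inputs and repeating each output bit. Its density and value are unchanged, so the rules of a finite mixture can be given a common mesh. ∎

## References

[1] J. Ghaderi and R. Srikant, "Towards a theory of anonymous networking," arXiv:0908.1805; earlier version in *Proc. IEEE INFOCOM*, 2010.

[2] D. Chaum, "Untraceable electronic mail, return addresses, and digital pseudonyms," *Commun. ACM*, vol. 24, no. 2, 1981.

[3] P. Venkitasubramaniam and V. Anantharam, "On the anonymity of Chaum mixes," *Proc. IEEE ISIT*, 2008.

[4] P. Venkitasubramaniam and A. Mishra, "Anonymity of memory-limited Chaum mixes under timing analysis: An information theoretic perspective," *IEEE Trans. Inf. Theory*, 2015.

[5] "Thwarting traffic analysis: A signal processing perspective," *Proc. IEEE SAM*, 2012, doi:10.1109/SAM.2012.6250457.

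[6] W. Wang, M. Motani, and V. Srinivasan, "Dependent link padding algorithms for low latency anonymity systems," *Proc. ACM CCS*, 2008.

[7] P. Venkitasubramaniam and L. Tong, "Anonymous networking with minimum latency in multihop networks," *Proc. IEEE Symp. Security and Privacy*, 2008.

[8] A. Blum, D. Song, and S. Venkataraman, "Detection of interactive stepping stones: Algorithms and confidence bounds," *Proc. RAID*, 2004.

[9] P. Venkitasubramaniam, T. He, and L. Tong, "Anonymous networking amidst eavesdroppers," arXiv:0710.4903.

[10] M. F. Aktaş and E. Soljanin, "Anonymity mixes as (partial) assembly queues: Modeling and analysis," arXiv:1907.11603.

[11] D. Bertsimas, C. Teo, and R. Vohra, "On dependent randomized rounding algorithms," *Oper. Res. Lett.*, vol. 24, 1999.

[12] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, 1976.

[13] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

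[14] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[15] J. M. Harrison, *Brownian Motion and Stochastic Flow Systems*, Wiley, 1985.
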